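# A Short Stability Proof for Self-Tuning Tube-based MPC with Nested Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Self-Tuning Tube-based Model Predictive Controller (STT-MPC) of Tranos, Russo, and Proutiere is input-to-state stable on the event that its confidence bounds hold. Like the original proof, ours needs a positive definite weight and nested constraints, meaning that a parameter update never removes a feasible plan. The Lyapunov function is the least *true* cost of a feasible plan, and three inequalities give an exponential estimate. We also prove directly that the confidence bounds hold with the prescribed probability. Nesting, which the original proof asserts, can always be enforced through the choice of tube multipliers. It cannot simply be omitted: stability can fail if the multipliers are recomputed with arbitrary tie-breaking. If they are recomputed without ties, and the confidence polytopes shrink with the confidence radius, stability holds for almost every true parameter.

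## I. Introduction

Stability of Model Predictive Control (MPC) is usually proved by shifting the last optimal plan and observing that its cost decreases [2]. In adaptive MPC the model changes between two steps. The cost function changes with it, and this change has to be controlled.

Tranos, Russo, and Proutiere [1] do so for STT-MPC, which combines polytopic tubes with a Least Squares Estimator (LSE). Their analysis ends with an Input-to-State Stability (ISS) theorem [1, Theorem 3]. Its proof compares the predictions of two successive models through compositions of comparison functions along the horizon. It also invokes continuity of the value of a parametric quadratic program and an ISS-Lyapunov theorem.

In this paper every plan is evaluated under the true model. This cost never changes, so successive models need not be compared.

**Contributions.** (i) We prove the ISS theorem, with an exponential transient and constants uniform in the true parameter (Theorem 3). The proof consists of Lemma 1, a short induction, and three inequalities, and it quotes no result from MPC or stability theory. Its hypotheses are ones that the proof in [1] uses. They include a positive definite weight and nested constraints (Assumption 5).

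(ii) We prove the LSE guarantee [1, Theorem 1] from Hoeffding's inequalities and one covering argument (Theorem 1).

(iii) We examine nesting, which [1] treats as automatic. It holds if the tube multipliers are inherited from the previous step. If they are recomputed by the linear programs of [1] with arbitrary tie-breaking, the ISS statement is false (Proposition 2), so some restriction is unavoidable. If those programs have unique solutions and the confidence polytopes shrink with the confidence radius, ISS holds for all true parameters outside finitely many hyperplanes (Proposition 1). We do not settle that variant on the hyperplanes.

**Notations.** Vectors carry the Euclidean norm, matrices the spectral norm, and vector inequalities are entrywise. A parameter is a pair $\theta=[A(\theta)\ B(\theta)]$, with $\|\theta\|=\max(\|A(\theta)\|,\|B(\theta)\|)$. The closed ball with center $a$ and radius $r$ is $\mathcal B(a,r)$. We write $[x]_i$ for the $i$-th entry of $x$.

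## II. Related Work

The stability argument of [1] is close to that of Lu, Cannon, and Koksal-Rivet [3], and both rest on the framework of [4]. Lorenzen et al. [5] and Köhler et al. [6] obtain finite $\ell_2$ gain from properties of a least-mean-squares estimate. More recently, Lei et al. [7] proved a high-probability ISS bound for homothetic tubes. They use a quadratic Lyapunov function common to all models and a nominal parameter inside the current uncertainty set. We need neither. The regret analysis [8] of STT-MPC takes its feasibility and estimation results from [1].

The ingredients of our stability proof are known. The shift argument is classical [2], and treating the state and the planned inputs as one vector goes back at least to [9]. Lazar and Heemels [10] treat optimization error as an ISS input. Liu, Shi, and De Schutter [11] compare value functions for a fixed estimated model and the true model, using sensitivity of quadratic programs. Our simplification is to regard adaptive MPC as suboptimal MPC for the true model, over the controller's own feasible set.

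For the LSE, [1] sketches an adaptation of [12], with a self-normalized bound and a separate eigenvalue bound. We use the excitation argument of Li et al. [13, Lemma 3.3], which belongs to the small-ball method of [14]. We combine it with the offset inequality of [15], in the martingale form of [16]. Both are reproved below.

## III. Model, Objective, and Approach

### A. Model and assumptions

The plant is
$$x_{t+1}=A(\theta^\star)x_t+B(\theta^\star)u_t+w_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathbb R^{d_u}.$$

**Assumption 1 (Parameters).** The unknown $\theta^\star$ lies in a known compact convex polytope $\Theta_0$.

**Assumption 2 (Disturbance).** The $w_t$ are i.i.d., centered, and isotropic with nonzero variance, and $\|w_t\|\le3\sigma$.

**Assumption 3 (Constraints).** The admissible set $\mathcal C=\{(x,u):Fx+Gu\le\mathbf 1\}$ is a compact neighborhood of the origin.

**Assumption 4 (Feedback).** For a known gain $K$, the matrix $\Phi(\theta)=A(\theta)+B(\theta)K$ is stable (has spectral radius less than one) for every $\theta\in\Theta_0$.

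Unlike [1], we do not require $\theta^\star$ to be an interior point of $\Theta_0$.

### B. Objective and MPC

Fix a horizon $N\ge1$. A *plan starting at $x$* is a vector $z=(x,v_0,\dots,v_{N-1})$. Its cost under the model $\theta$ is the quadratic form
$$J(z,\theta)=\sum_{k=0}^{N-1}L(\chi_k,v_k)+\chi_N^\top P(\theta)\chi_N,$$
where $\chi_0=x$, $\chi_{k+1}=\Phi(\theta)\chi_k+B(\theta)v_k$, and
$$P(\theta)-\Phi(\theta)^\top P(\theta)\Phi(\theta)=Q+K^\top RK.\tag{1}$$

Two stage costs appear in [1], namely $x^\top Qx+v^\top Rv$ and $x^\top(Q+K^\top RK)x+v^\top Rv$. We allow either. The stability proof in [1] takes $Q,R\succ0$. We take $Q\succ0$ and $R\succeq0$, and Remark 1 covers $Q\succeq0$, $R\succ0$. With $\mu=\lambda_{\min}(Q)$,
$$L(x,v)\ge\mu\|x\|^2,\qquad L(x,0)\le x^\top(Q+K^\top RK)x.\tag{2}$$

### C. General approach

Write $J_\star=J(\cdot,\theta^\star)$, and define the shift of a plan under the true dynamics:
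$$Sz=\big(\Phi(\theta^\star)x+B(\theta^\star)v_0,\ v_1,\dots,v_{N-1},0\big).$$
Shifting removes the first stage cost and appends $L(\chi_N,0)$. By (1) and (2), the terminal cost falls by at least the appended amount. Hence
$$0\le J_\star(Sz)\le J_\star(z)-\mu\|x\|^2.\tag{3}$$
We will show that shifted plans stay feasible and that the controller nearly minimizes $J_\star$.

## IV. Self-tuning Tube-based MPC

### A. LSE and persistent excitation

At time $t$ the controller selects a plan $z_t=(x_t,v_{0|t},\dots,v_{N-1|t})$ and applies
$$u_t=Kx_t+v_{0|t}+\zeta_t.$$
The excitation $\zeta_t$ is an independent $\mathcal N(0,\sigma_t^2I)$ vector projected onto $\mathcal B(0,3\sigma_t)$. Here $\sigma_t^2=\sqrt{d_x}\,\sigma^2t^{-\alpha}$ with $\alpha\in(0,1)$, and $\sigma_0=\sigma_1$.

Let $y_s=(x_s,u_s)$. The LSE $\hat\theta_t$ is the pseudoinverse solution of $\min_\theta\sum_{s=0}^{t-2}\|x_{s+1}-\theta y_s\|^2$. With the constants of Theorem 1, put
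$$t^\star=c_1+c_2\log(1/\delta),\qquad \epsilon_t^2=c_3\frac{\log(t/\delta)}{t^{1-\alpha}},$$
$$\mathcal G=\{\|\hat\theta_t-\theta^\star\|\le\epsilon_t\text{ for all }t\ge t^\star\}.$$
Before time $t^\star$, the controller uses $\theta_t=\theta_0\in\Theta_0$ and $\Theta_t=\Theta_0$. From then on it uses $\theta_t=\hat\theta_t$ and $\Theta_t=\Theta_{t-1}\cap\Delta_t$, where $\Delta_t$ is a polytope containing $\mathcal B(\theta_t,2\epsilon_t)$. On $\mathcal G$, every $\Delta_t$ contains $\theta^\star$, and so does every $\Theta_t$.

### B. Polytopic tubes

As in [17], tube cross sections have the form $\{x:Tx\le\beta\}$. The polytope $\{x:Tx\le\mathbf 1\}$ is bounded and contractive for all models in $\Theta_0$. Let $\theta_t^{(j)}$ be the vertices of $\Theta_t$. *Multipliers* are entrywise nonnegative matrices satisfying
$$H_t^{(j)}T=T\Phi(\theta_t^{(j)}),\qquad H_cT=F+GK.$$

The margins $\bar w_t$ and $\bar\zeta_t$ are the row-wise maxima of $T$ and $G$ over nested polytopes that enclose the total disturbance and the excitation, respectively. Thus they are nonincreasing in $t$, and
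$$T(w+B(\theta)\zeta)\le\bar w_t,\qquad G\zeta\le\bar\zeta_t\tag{4}$$
for $\|w\|\le3\sigma$, $\|\zeta\|\le3\sigma_t$, and $\theta\in\Theta_t$.

For $\tau\le t$, let $\mathcal F_{\tau,t}$ be the set of plans that admit a tube $(\beta_0,\dots,\beta_N)$ such that, for all $j$ and $0\le k\le N$,
$$Tx\le\beta_0,\tag{5a}$$
$$H_\tau^{(j)}\beta_k+TB(\theta_\tau^{(j)})v_k+\bar w_t\le\beta_{k+1},\tag{5b}$$
$$H_c\beta_k+Gv_k+\bar\zeta_t\le\mathbf 1.\tag{5c}$$
Here $v_N=0$ and $\beta_{N+1}=\beta_N$, so $k=N$ gives the terminal constraints.

The set $\mathcal F_{\tau,t}$ is closed, being a projection of a polyhedron, and $\mathcal F_{\tau,t}\subset\mathcal F_{\tau,t+1}$. Multiplying (5a) by $H_c$ and using (5c) shows that each of its plans satisfies
$$(x,Kx+v_0+\zeta)\in\mathcal C\quad\text{whenever }\|\zeta\|\le3\sigma_t.\tag{6}$$

### C. The tube MPC problem

Let $\rho(t)$ be the largest $\tau\le t$ for which $\mathcal F_{\tau,t}$ contains a plan starting at $x_t$. The controller chooses $z_t$ to minimize $J(\cdot,\theta_{\rho(t)})$ over the plans in $\mathcal F_{\rho(t),t}$ that start at $x_t$. Let $X_{\mathcal P}$ be the set of starting points of plans in $\mathcal F_{0,0}$.

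Two conventions cover the cases where this rule is undefined. If $\Phi(\theta_{\rho(t)})$ is not stable, any feasible plan may be used. If no plan is available, or $\Theta_t$ is empty, then $v_{0|t}=0$. The second case never occurs on $\mathcal G$. We neither use nor prove the claim of feasibility outside $\mathcal G$ in [1, Theorem 2(ii)].

**Assumption 5 (Nested constraints).** On $\mathcal G$, $\mathcal F_{t,t+1}\subset\mathcal F_{t+1,t+1}$ for all $t$.

This property is asserted in the last step of the proof of [1, Theorem 2(i)]. It places no restriction on the plant, because it can always be enforced by *inheriting* the multipliers. Write each vertex of $\Theta_{t+1}$ as a convex combination of the vertices of $\Theta_t$, and give it the same combination of their multipliers. Each new inequality (5b) is then a convex combination of old ones. This choice changes neither $X_{\mathcal P}$ nor the size of the optimization problem. Section VI treats recomputed multipliers.

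## V. Analysis

Assumptions 1–4 are in force throughout. The proofs in Sections V-B and V-C are deterministic and do not depend on Section V-A.

### A. Performance of the LSE

**Theorem 1.** *There are constants $c_1,c_2,c_3>0$ such that $\mathbb P(\mathcal G)\ge1-\delta$ for every $\delta\in(0,1)$, every $x_0\in X_{\mathcal P}$, and every causal choice of multipliers. Here $\delta$ need not be the confidence level used by the controller.*

We use three textbook facts.

- If $\xi$ is centered and $|\xi|\le M$, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2M^2/2}$ (Hoeffding).
- If each of $m$ successive events has conditional probability at least $p$ given the past, then at least $pm/2$ of them occur, except with probability at most $e^{-p^2m/2}$ (Azuma–Hoeffding).
- The unit sphere of $\mathbb R^n$ has an $\eta$-net with at most $(1+2/\eta)^n$ points.

*Proof.* By (6), $x_0$ and all $v_{0|t}$ are bounded, whether or not $\mathcal G$ holds. The sum $\sum_k\|\Phi(\theta)^k\|$ is bounded on $\Theta_0$. Hence $\|y_t\|\le Y$ for a constant $Y$ independent of $\delta,c_1,c_2,c_3$.

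*Excitation.* A centered variable with $|\xi|\le M$ satisfies, for every $p>0$,
$$\mathbb E\xi^2/(2M)\le\mathbb E\max(\xi,0)\le p+M\,\mathbb P(\xi\ge p).$$
The law of $\zeta_s/\sigma_s$ does not depend on $s$. So there is $p>0$ such that, for all $a,b,s$,
$$\mathbb P(a^\top w_s\ge p\|a\|)\ge p,\qquad \mathbb P(b^\top\zeta_s\ge p\sigma_s\|b\|)\ge p.$$

Fix a unit vector $q=(a,b)$, let $b_0=\min\{1/2,p/(4Y)\}$, and condition on $y_0,\dots,y_{s-1}$. In each case below, apply the last display in the direction that agrees in sign with the terms already drawn.

- If $\|b\|\ge b_0$, the draw of $\zeta_s$ gives $|q^\top y_s|\ge pb_0\sigma_s$ with probability at least $p$.
- If $\|b\|<b_0$, then $\|a\|\ge1/2$. The draw of $w_{s-1}$ gives $|a^\top x_s|\ge p/2$ with probability at least $p$, and then $|q^\top y_s|\ge p/2-b_0Y\ge p/4$.

By Azuma–Hoeffding, there is $\kappa>0$ such that for $t\ge4$, except with probability at most $e^{-p^2t/4}$,
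$$\sum_{s=0}^{t-2}(q^\top y_s)^2\ge\kappa t^{1-\alpha}.\tag{7}$$

*One direction.* Row $i$ of $\hat\theta_t-\theta^\star$ minimizes the convex function
$$E_i(g)=\sum_{s=0}^{t-2}\big((g^\top y_s)^2-2(g^\top y_s)[w_s]_i\big),\qquad E_i(0)=0.$$
For fixed $g$, Hoeffding's lemma applied one step at a time gives
$$\mathbb E\exp\Big(\frac1{18\sigma^2}\sum_{s=0}^{t-2}\big((g^\top y_s)[w_s]_i-\tfrac14(g^\top y_s)^2\big)\Big)\le1.$$
By Markov's inequality, $E_i(g)\ge\frac12\sum_s(g^\top y_s)^2-36\sigma^2\Lambda$ except with probability at most $e^{-\Lambda}$. Suppose that $1\le\Lambda\le p^2t/4$, and set
$$r^2=\frac{2(36\sigma^2+1)\Lambda}{\kappa t^{1-\alpha}}.$$
Together with (7), this gives $E_i(rq)\ge1$ except with probability at most $2e^{-\Lambda}$.

*All directions.* On the unit sphere, $q\mapsto E_i(rq)$ has Lipschitz constant at most $t(2r^2Y^2+6\sigma rY)\le C_0t^2$, where $C_0$ is independent of $t$ and $\Lambda$. Take a union bound over $i$ and over a net of mesh $1/(2C_0t^2)$. Every $E_i$ is then positive on the whole sphere of radius $r$, except with probability at most
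$$2d_x(1+4C_0t^2)^{d_x+d_u}e^{-\Lambda}.\tag{8}$$
Convexity and $E_i(0)=0$ place all minimizers inside that sphere, so $\|\hat\theta_t-\theta^\star\|\le\sqrt{d_x}\,r$.

Choose $\Lambda=c_4\log(t/\delta)$, with $c_4\ge1$ large enough that (8) is at most $\delta/t^2$. For suitable $c_1\ge8$ and $c_2$, the condition $\Lambda\le p^2t/4$ holds whenever $t\ge c_1+c_2\log(1/\delta)$. Take $c_3=2d_x(36\sigma^2+1)c_4/\kappa$ and sum over $t$. ∎

### B. Recursive feasibility

We write $(x,0)$ for the plan starting at $x$ whose inputs $v_k$ are all zero.

**Lemma 1.** *On $\mathcal G$, the following hold for every nonempty $\mathcal F=\mathcal F_{\tau,t}$.*

*(a) If $z\in\mathcal F$, $\|w\|\le3\sigma$, and $\|\zeta\|\le3\sigma_t$, then $Sz+(w+B(\theta^\star)\zeta,0)\in\mathcal F$.*

*(b) $\mathcal F\subset\mathcal B(0,D)$, where $D$ depends only on $\mathcal C$, $K$, and $N$.*

*(c) $(x,0)\in\mathcal F$ whenever $\|x\|\le3\sigma$.*

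*Proof.* (a) Multiplying (5a) by $H_\tau^{(j)}$ and using (5b) gives
$$T(\Phi(\theta)x+B(\theta)v_0)+\bar w_t\le\beta_1$$
at each vertex $\theta$ of $\Theta_\tau$, and hence at $\theta^\star$. By (4), the new plan admits the tube $(\beta_1,\dots,\beta_N,\beta_N)$.

(b) Apply (6) to $z,Sz,\dots,S^{N-1}z$, which lie in $\mathcal F$ by (a).

(c) Since $\Phi(\theta^\star)$ is stable, $S^kz\to0$. As $\mathcal F$ is closed, $0\in\mathcal F$. Apply (a) with $z=0$, $w=x$, and $\zeta=0$. ∎

Define
$$d_t=w_t+B(\theta^\star)\zeta_t,\qquad \hat z_{t+1}=Sz_t+(d_t,0).$$
The plan $\hat z_{t+1}$ starts at $x_{t+1}$.

**Theorem 2.** *Let $x_0\in X_{\mathcal P}$. On $\mathcal G$, the index $\rho(t)$ is defined for all $t$ and is nondecreasing, $(x_t,u_t)\in\mathcal C$, and $\hat z_{t+1}\in\mathcal F_{\rho(t),t+1}$. If Assumption 5 also holds, then $\rho(t)=t$ and $\hat z_{t+1}\in\mathcal F_{t+1,t+1}$.*

*Proof.* We have $\rho(0)=0$. If $z_t$ exists, Lemma 1(a) gives $\hat z_{t+1}\in\mathcal F_{\rho(t),t}\subset\mathcal F_{\rho(t),t+1}$, so $\rho(t+1)\ge\rho(t)$. If $\rho(t)=t$, Assumption 5 puts this plan in $\mathcal F_{t+1,t+1}$. The claims follow by induction and (6). ∎

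### C. Input-to-State Stability

Let $e_t=\|\theta_t-\theta^\star\|$. The closed loop is *ISS on $\mathcal G$ with region of attraction $X_{\mathcal P}$* if there are a class-$\mathcal{KL}$ function $\psi$ and class-$\mathcal K$ functions $g_1,g_2$ such that
$$\|x_t\|\le\psi(\|x_0\|,t)+g_1\big(\max_{s<t}\|d_s\|\big)+g_2\big(\max_{s<t}e_s\big)$$
for every $x_0\in X_{\mathcal P}$ and every noise realization in $\mathcal G$. The two inputs are those of [1, Lemma 2]. That paper writes $B(\theta_t)$ in the definition of $d_t$. This changes $d_t$ by at most $3\sigma_0e_t$ and gives an equivalent notion.

**Theorem 3.** *Under Assumptions 1–5, with $Q\succ0$ and $R\succeq0$, there are $C>0$ and $\gamma\in(0,1)$ such that, on $\mathcal G$,*
$$\|x_t\|^2\le C\gamma^t\|x_0\|^2+C\sum_{s=0}^{t-1}\gamma^{t-1-s}\big(\|d_s\|+e_s\big)\tag{9}$$
*for all $t\ge0$, $x_0\in X_{\mathcal P}$, $\theta^\star,\theta_0\in\Theta_0$, and $\delta\in(0,1)$. In particular, the closed loop is ISS on $\mathcal G$ with region of attraction $X_{\mathcal P}$.*

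*Proof.* By compactness, $\Phi$ is stable on the closed $r_0$-neighborhood $\Theta'$ of $\Theta_0$, for some $r_0>0$. There the linear equation (1) is nonsingular, so $J$ is smooth. Let $\ell$ be a Lipschitz constant of $J$ in each argument on $\mathcal B(0,D)\times\Theta'$. By Lemma 1(b), $J_\star\le\ell D$ on all feasible plans. Set
$$c=\max\{2\mu,\ 2\ell,\ \ell D/r_0,\ \ell D/(3\sigma)^2\},$$
$$V_t=\min\{J_\star(z):z\in\mathcal F_{t,t}\text{ starts at }x_t\}.$$

*Step 1: $V_t$ is comparable to $\|x_t\|^2$.* We claim that
$$\mu\|x_t\|^2\le V_t\le c\|x_t\|^2.\tag{10}$$
The lower bound follows from (3). If $\|x_t\|\ge3\sigma$, the upper bound follows from $V_t\le\ell D$. Otherwise write $x_t=\lambda x$ with $\|x\|=3\sigma$. Both $(x_t,0)$ and $(x,0)$ are feasible by Lemma 1(c), so $V_t\le\lambda^2J_\star(x,0)\le\lambda^2\ell D\le c\|x_t\|^2$.

*Step 2: the chosen plan is nearly optimal for the true cost.* We claim that
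$$J_\star(z_t)\le V_t+ce_t.\tag{11}$$
If $e_t>r_0$, this follows from $J_\star(z_t)\le\ell D$. Otherwise $\theta_t\in\Theta'$, and for a plan $z$ attaining $V_t$,
$$J_\star(z_t)\le J(z_t,\theta_t)+\ell e_t\le J(z,\theta_t)+\ell e_t\le V_t+2\ell e_t.$$

*Step 3: shift.* By Theorem 2, $\hat z_{t+1}$ is a candidate in the definition of $V_{t+1}$. Both it and $Sz_t$ lie in $\mathcal B(0,D)$ by Lemma 1. Using (3) and (11),
$$V_{t+1}\le J_\star(\hat z_{t+1})\le J_\star(Sz_t)+\ell\|d_t\|\le V_t-\mu\|x_t\|^2+c\big(\|d_t\|+e_t\big).\tag{12}$$

By (10) and (12), $V_{t+1}\le\gamma V_t+c(\|d_t\|+e_t)$ with $\gamma=1-\mu/c$. Iterating and using (10) again proves (9) with $C=c/\mu$. Summing the geometric series and taking square roots gives ISS. ∎

Inequalities (10) and (12) are the two Lyapunov inequalities sought in [1, Lemma 2]. The additional term in $\epsilon_t$ that arises in the proof in [1] is absent.

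On $\mathcal G$, both $e_t$ and $\zeta_t$ tend to zero. Under the hypotheses of Theorem 3, the three theorems therefore show that, with probability at least $1-\delta$, the constraints hold at all times and
$$\limsup_t\|x_t\|^2\le\frac{C}{1-\gamma}\limsup_t\|w_t\|.$$

**Remark 1.** Theorem 3 also holds for $Q\succeq0$ and $R\succ0$. Let $\Pi-\Phi(\theta^\star)^\top\Pi\Phi(\theta^\star)=I$, and add $\eta x^\top\Pi x$ to $J(z,\theta)$. The controller is unchanged, because it optimizes with $x$ fixed. Under $S$, the added term changes by at most $-\eta\|x\|^2/2+\eta C'\|v_0\|^2$ for a constant $C'$. For small $\eta>0$, the stage cost absorbs the second term. Thus (3) holds with $\mu=\eta/2$, and the proof applies.

## VI. Recomputed Multipliers

This section concerns only the role of Assumption 5. In [1], row $i$ of the multiplier at a vertex $\theta$ is recomputed at each step as a solution of
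$$\min\{\mathbf 1^\top h:h^\top T=T_i\Phi(\theta),\ h\ge0\},\tag{13}$$
where $T_i$ is row $i$ of $T$. The matrix $H_c$ is obtained in the same way from $F+GK$. For the resulting $H(\theta)$, the map $\theta\mapsto H(\theta)\beta$ need not be convex. Inequality (5b) therefore need not pass from the old vertices to the new ones.

**Proposition 1.** *Assume Assumptions 1–4, $Q\succ0$, and $R\succeq0$. Suppose that the multipliers are given by (13), that these programs have unique solutions on $\Theta_0$, and that $\Delta_t\subset\mathcal B(\theta_t,M\epsilon_t)$ for a fixed $M$. Then the closed loop is ISS on $\mathcal G$ with region of attraction $X_{\mathcal P}$ for every $\theta^\star$ outside a finite union of hyperplanes, none of which contains $\Theta_0$. The constants may depend on $\theta^\star$ and $\delta$.*

*Proof.* The entries of the basic solutions of (13) form a finite family of affine functions of $\theta$. Discard those that vanish identically on $\Theta_0$, and suppose that none of the others vanishes at $\theta^\star$. Dual feasibility of a basis does not depend on $\theta$, so a basis that is optimal at $\theta^\star$ stays optimal nearby. By uniqueness, $H(\theta)$ is affine on a neighborhood of $\theta^\star$ in $\Theta_0$.

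On $\mathcal G$, this neighborhood contains $\Theta_\tau$ from some deterministic index $\tau_0$ on. The multipliers are then inherited, so $\mathcal F_{\tau,t}\subset\mathcal F_{\tau',t}$ for $\tau_0\le\tau\le\tau'\le t$.

Repeat the proof of Theorem 3 with $\mathcal F_{\rho(t),t}$ and $e_{\rho(t)}$. Only the first inequality in (12) can fail. By Theorem 2, it holds if $\rho(t+1)=\rho(t)$ or $\rho(t)\ge\tau_0$. Since $\rho$ is nondecreasing, there are at most $\tau_0$ other times. At those times,
$$V_{t+1}\le c\|x_{t+1}\|^2\le(c/\mu)J_\star(\hat z_{t+1}).$$
Thus (9) holds with $C=(c/\mu)^{\tau_0+1}$ and with $e_{\rho(s)}$ in place of $e_s$. As $\rho(s)\le s$, this gives ISS. ∎

The next proof uses two published facts. The solution set of a linear program is Lipschitz in the right-hand side, in Hausdorff distance, wherever it is nonempty [18]. The minimizer of a strictly convex quadratic program is continuous on the set of feasible parameters when the linear term and the right-hand side are affine in the parameter [19].

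**Proposition 2.** *There is an instance satisfying Assumptions 1–4, with identity weights and $\theta^\star$ interior to $\Theta_0$, and a time-dependent choice among the solutions of (13), for which the closed loop is not ISS on $\mathcal G$ with region of attraction $X_{\mathcal P}$.*

*Proof.* *The instance.* Take $N=1$, $K=0$, $d_x=5$, and $d_u=2$. Index the state by $0,\dots,4$, with unit vectors $\mathbf e_i$, and let
$$A(\theta^\star)x+B(\theta^\star)u=\big(\tfrac12[x]_0,\ \ \tfrac12[x]_2+[u]_1,\ \ 4[u]_2,\ \ \tfrac12[x]_4+[u]_2,\ \ 4[u]_1\big).$$
The constraints bound $|[x]_0|$ by $1$, and the absolute value of every other state and input coordinate by $400$. The rows of $T$ are $\pm\mathbf e_i$ for $0\le i\le4$ and $\pm\mathbf e_0\pm\mathbf e_i$ for $1\le i\le4$. The matrix $H_c$ selects and scales the rows $\pm\mathbf e_i$.

Each row of $T\Phi(\theta^\star)$ is zero or half of a row of $T$. This defines a multiplier, which solves (13) because every row of $T$ has maximum $1$ on $\{x:Tx\le\mathbf 1\}$. A second solution $H^{\rm even}$ is obtained by changing two of its rows according to
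$$\tfrac12\mathbf e_0=\tfrac14(\mathbf e_0+\mathbf e_1)+\tfrac14(\mathbf e_0-\mathbf e_1),\qquad -\tfrac12\mathbf e_0=\tfrac14(-\mathbf e_0+\mathbf e_2)+\tfrac14(-\mathbf e_0-\mathbf e_2).$$
Define $H^{\rm odd}$ in the same way with $\mathbf e_3,\mathbf e_4$. Take $\sigma$ small, and let $\Theta_0$ be a small box around $\theta_0=\theta^\star$. By [18], we can choose solutions of (13) close to $H^{\rm even}$ at even times and close to $H^{\rm odd}$ at odd times, with the four modified entries at least $1/5$.

*One step.* We treat even $t$; odd $t$ is symmetric. Every $x$ with $|[x]_0|\le1$ and $\|x\|_\infty\le101$ starts a plan in $\mathcal F_{t,t}$. Indeed, take $v_0=(-[x]_2/2,0)$ and $\beta_0=Tx$. Let $\beta_1$ equal $400$ on the rows involving $\mathbf e_3$ or $\mathbf e_4$, and $1$ on the others. At $\theta^\star$ with zero margins, (5b) holds with slack at least $1/2$, so it holds for small $\sigma$ and $\Theta_0$. Constraint (5c) holds too, as $\bar\zeta_t$ is small and vanishes on the state constraints.

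Conversely, on $\mathcal G$ the terminal cross section of any feasible tube is nonempty, closed, and invariant under $\Phi(\theta^\star)$. It contains $0$, so $\beta_1\ge0$. By (5c), $\beta_1\le1$ on the rows $\pm\mathbf e_0$. The terminal case of (5b) then gives $\beta_1\le5$ on the rows $\mathbf e_0\pm\mathbf e_1$ and $-\mathbf e_0\pm\mathbf e_2$. Hence, if $[x_{t+1}]_0=0$,
$$|[x_{t+1}]_1|\le5,\qquad |[x_{t+1}]_2|\le5.$$

*Late excursions.* For now set all noises to zero and impose $\theta_t=\theta^\star$. By [19], the input is continuous in the state on the region above. Start from $x_0=m_0\mathbf e_2$ with $0\le m_0\le100$. Let $m_t$ be $|[x_t]_2|$ for even $t$ and $|[x_t]_4|$ for odd $t$. At even times the dynamics give
$$[x_{t+1}]_3=\tfrac12[x_t]_4+\tfrac14[x_{t+1}]_2,\qquad [x_{t+1}]_4=4[x_{t+1}]_1-2[x_t]_2.$$
By induction, as long as $m_0,\dots,m_t\le100$, we have $m_{t+1}\ge2m_t-20$, and the other coordinates of $x_{t+1}$ are at most $5$ in absolute value.

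Fix $n\ge8$. The value $m_0=0$ gives the zero trajectory. Take for $m_0$ the infimum of the initial values for which $m_t\ge100$ at some $t\le n$. By continuity, $\max_{t\le n}m_t=100$. Since $m_t=100$ forces $m_{t+1}\ge180$, we conclude that $m_n=100$.

*The estimator.* The determinant of $[y_0\ \cdots\ y_6]$ is a polynomial in $x_0,u_0,\dots,u_6$. It is nonzero when $x_0=\mathbf e_0$, $u_0=(1,0)$, $u_3=(0,1)$, and the other inputs vanish. Arbitrarily small changes of $x_0$ and $\zeta_0,\dots,\zeta_6$ therefore make it nonzero along our trajectory. With $w_t=0$, the LSE is then exact for $t\ge8$. Since $t^\star\ge8$, the algorithm itself produces $\theta_t=\theta^\star$, and $\mathcal G$ holds.

For every $n\ge8$ we have obtained a realization with $\|x_0\|\le101$, $e_t\equiv0$, arbitrarily small $\sup_t\|d_t\|$, and $\|x_n\|\ge99$. This contradicts ISS. ∎

## VII. Conclusions

With nested constraints and a positive definite weight, STT-MPC minimizes the true cost up to an error proportional to the parameter error. ISS on the confidence event then follows from the classical shift argument. The deterministic proof uses only the inclusion $\theta^\star\in\Theta_t$ from the estimation scheme, so it applies to any rule for choosing the nominal parameter.

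Inheriting the multipliers guarantees nesting, while recomputing them with arbitrary tie-breaking can destroy stability. For recomputation without ties, the exceptional parameters of Proposition 1 remain open.

## References

[1] D. Tranos, A. Russo, and A. Proutiere, "Self-tuning tube-based model predictive control," arXiv:2210.00502, 2022.

[2] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, 2000.

[3] X. Lu, M. Cannon, and D. Koksal-Rivet, "Robust adaptive model predictive control: Performance and parameter estimation," *Int. J. Robust Nonlinear Control*, vol. 31, 2021.

[4] D. Limon et al., "Input-to-state stability: A unifying framework for robust model predictive control," in *Nonlinear Model Predictive Control*, Springer, 2009.

[5] M. Lorenzen, M. Cannon, and F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, vol. 103, 2019.

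[6] J. Köhler et al., "Linear robust adaptive model predictive control: Computational complexity and conservatism," arXiv:1909.01813, 2019.

[7] C. Lei, S. Siriya, D. Nešić, and Y. Pu, "Learning-based homothetic tube MPC with non-asymptotic guarantees," arXiv:2607.12343, 2026.

[8] D. Tranos and A. Proutiere, "Sub-linear regret in adaptive model predictive control," arXiv:2310.04842, 2023.

[9] B. Kouvaritakis, J. A. Rossiter, and J. Schuurmans, "Efficient robust predictive control," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[10] M. Lazar and W. P. M. H. Heemels, "Predictive control of hybrid systems: Input-to-state stability results for sub-optimal solutions," *Automatica*, vol. 45, 2009.

[11] C. Liu, S. Shi, and B. De Schutter, "Stability and performance analysis of model predictive control of uncertain linear systems," arXiv:2405.15552, 2024.

[12] Y. Jedra and A. Proutiere, "Minimal expected regret in linear quadratic control," *AISTATS*, 2022.

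[13] Y. Li, T. Zhang, S. Das, J. Shamma, and N. Li, "Non-asymptotic system identification for linear systems with nonlinear policies," arXiv:2306.10369, 2023.

[14] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[15] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

[16] I. Ziemann, H. Sandberg, and N. Matni, "Single trajectory nonparametric learning of nonlinear dynamics," arXiv:2202.08311, 2022.

[17] J. Fleming, B. Kouvaritakis, and M. Cannon, "Robust tube MPC for linear systems with multiplicative uncertainty," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[18] O. L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems," *SIAM J. Control Optim.*, vol. 25, 1987.

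[19] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.
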